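# Sharp Sampling Rates for Heterogeneous-Resolution Fusion on Shared Gaussian Primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous-resolution fusion relies on the premise that geometry supplied by a fine modality lets a coarse modality be recovered below its own pixel size. We prove this premise for normalized Gaussian primitives and determine the exact worst-case gain. Consider an image built from $K$ primitives with arbitrary centers, scales and orientations. It is observed once, at a fixed noise level, through about $N$ pixel averages on a regular grid in random position. Given the geometry, the minimax mean squared error is of order $\min(1,KN^{-3/5})$, with no logarithmic factor. Thus $K^{5/3}$ pixels are necessary and sufficient, and a penalized least-squares fit to the native pixels reaches this threshold. Every super-resolution method that sees only the coarse modality needs $K^2$ pixels. So does interpolation followed by least-squares fitting on the correct primitives. In dimension $d$ the two thresholds are $K^{(2d+1)/3}$ and $K^d$. The upper bound follows from a sampling theorem for arbitrary $K$-dimensional spaces that needs no separation or stability hypothesis and tolerates incorrect geometry.

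## 1 Introduction

Multimodal sensors rarely have equal resolution. A thermal camera is usually much coarser than the visible camera beside it, and PET is coarser than MRI. A fusion method must therefore decide what the coarse modality looks like inside each of its pixels. Most pipelines do this first, by interpolation or learned super-resolution, and fuse afterwards.

Cai, Jiang and Cao (2026) propose a different route in Gaussian Primitive Fusion (GPF). Both modalities are expanded in one family of normalized Gaussians, and each is compared with its own pixels through area averaging. Their experiments favor this design over resampling. Their theorem shows that sufficiently many primitives can reproduce the observed pixels, but it does not say whether the fitted field is correct inside those pixels. This leaves open whether shared geometry recovers detail that resampling cannot, and how coarse the second sensor may be.

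We answer both questions in a minimax model. Two effects must be controlled together. Area averaging attenuates fine structure and removes some frequencies entirely, while the regular grid folds the remaining frequencies onto each other. We show that, for a single grid in random position, the folded part behaves like white noise on every subspace chosen in advance. Shared geometry supplies such a subspace. Without it, two different Gaussian scenes can produce the same pixels. The paper makes three contributions:

1. We prove a super-resolution bound for every finite-dimensional shared representation, from one regular grid of noisy pixel averages.
2. We obtain the sharp minimax rate for shared Gaussian primitives and show that native least squares reaches the optimal pixel threshold.
3. We prove that the gain disappears if the geometry is withheld, if the pipeline is uniformly Lipschitz, or if the grid is never rotated.

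## 2 Related Work

**Guided and multi-image super-resolution.** Baker and Kanade (2002) analyze how pixel averaging limits magnification. Fu et al. (2026) obtain stable inversion from translated images with coprime pixel sizes. For multimodal inputs, Luo et al. (2026) give generalization bounds, and Song et al. (2026) prove recoverability under a generative model of spectral images. Our results concern one coarse image and arbitrary primitives, and come with matching lower bounds.

**Recovery in a known subspace.** Generalized sampling and guided reconstruction bound the error through the angle between the reconstruction and measurement spaces (Adcock and Hansen, 2012; Binev et al., 2017; Knyazev et al., 2017). Cohen et al. (2022) extend this approach to nonlinear families and recover smooth shapes from cell averages. For unrestricted Gaussian primitives, the stability constant in these bounds can be arbitrarily large. Randomized methods obtain stability from independently drawn measurements (Cohen et al., 2013; Finotti and Santacesaria, 2026), which a pixel array does not provide. We assume neither stability nor independent pixel positions.

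**Gaussian representations and random lattices.** Erb et al. (2019) and Daniels and Rigollet (2025) study approximation by anisotropic Gaussians. Our question is recovery from pixels. The variance formula for a randomly shifted lattice goes back to Kendall (1948). Bounding it by also randomizing the dual lattice is the method of Krieg and Novak (2017) and Ullrich (2017) for numerical integration, and we use it in Eq. (A.7). The additional difficulty here is that the pixel footprint moves with the lattice and must be inverted across its spectral zeros.

## 3 Native Recovery on Shared Primitives

Let $\Omega=[0,1]^d$ with $d\ge2$. We study the coarse modality $u$ and first treat the geometry as information supplied by the fine modality.

### 3.1 Shared Gaussian fields

A geometry $\mathcal G$ consists of $K$ centers $p_k\in\mathbb R^d$ and positive-definite covariances $\Sigma_k$. As in GPF, fix $\epsilon>0$ and put

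$$
g_k(x)=e^{-\frac12(x-p_k)^\top\Sigma_k^{-1}(x-p_k)},\qquad \phi_k=\frac{g_k}{\epsilon+\sum_jg_j}. \tag{1}
$$

The admissible fields form the class $\mathcal F(\mathcal G)=\{\sum_kc_k\phi_k:|c_k|\le1\}$. Primitives may overlap arbitrarily and may be much thinner than a pixel.

### 3.2 Native observations

Let $h$ be the nominal pixel width and $N=h^{-d}$. The *pose* of the grid consists of a rotation $O\in SO(d)$, a zoom $s\in[1,2]$ and an offset $\tau\in[0,1)^d$. These are independent and uniform, and they are drawn after the scene is fixed. The pixel corners and pixels are

$$
B=shO,\qquad x_n=B(n+\tau),\qquad P_n=x_n+B[0,1)^d,\qquad n\in\mathbb Z^d. \tag{2}
$$

An estimator knows the pose and, for every $P_n\subset\Omega$, observes

$$
y_n=\frac1{|P_n|}\int_{P_n}u+\sigma z_n, \tag{3}
$$

where the $z_n$ are independent standard normals. Its *risk* is $\mathbb E\|\widehat u-u\|^2_{L^2(\Omega_0)}$, where $\Omega_0=[\frac14,\frac34]^d$ and the expectation covers pose and noise. Area averaging is an $L^2$ contraction, so a risk bound applies to every output grid on $\Omega_0$.

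Write $\Omega'$ for the union of the observed pixels. We regard $y$ as a pixelwise constant function that vanishes outside $\Omega'$. The operator $A$ replaces a function by its mean on each pixel.

### 3.3 Fitting the attributes

For $V=\operatorname{span}\{\phi_k\}$ and $0<\lambda\le1$, the *native fit* is

$$
\widehat u_\lambda=\operatorname*{arg\,min}_{v\in V}\ \|Av-y\|_{L^2(\Omega')}^2+\lambda\|v-Av\|_{L^2(\Omega')}^2. \tag{4}
$$

This is a linear problem in $K$ unknowns. At $\lambda=1$ it fits the nearest-neighbor enlargement of the coarse image. As $\lambda\to0$ it approaches a pure native-pixel loss. Our analysis uses $\lambda\asymp N^{-2/5}$ in the plane.

### 3.4 Readout with imperfect geometry

A geometry learned from another modality need not represent $u$ exactly. For any finite-dimensional $V\subset L^2(\Omega)$ we therefore also use the *projected readout*

$$
\widehat u^{R}=\Pi_V\big((Ty)|_{\Omega_0}\big). \tag{5}
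$$

Here $\Pi_V$ is the orthogonal projection onto $V|_{\Omega_0}$. The explicit linear operator $T$, built in Appendix A.3, approximately undoes pixel blur up to frequencies of order $R/h$. The image $Ty$ is dominated by noise and aliases, most of which the projection removes.

## 4 Sampling Rates

### 4.1 Pixel complexity

Theorem A.1 shows that the worst-case minimax risk with known geometry is

$$
\asymp\min\big(1,\ KN^{-3/(2d+1)}\big). \tag{6}
$$

Table 1 lists the resulting number of pixels needed to keep the risk below a sufficiently small constant.

**Table 1: Necessary and sufficient pixel counts, up to constant factors, at a fixed noise level.**

| Setting | General $d$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Any estimator without the geometry | $K^d$ | $K^2$ | $K^3$ |
| Geometry known, uniformly Lipschitz pipeline | $K^d$ | $K^2$ | $K^3$ |
| Geometry known, axis-parallel grid | $K^d$ | $K^2$ | $K^3$ |
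| **Geometry known, random pose (attained by Eq. (4))** | $\mathbf{K^{(2d+1)/3}}$ | $\mathbf{K^{5/3}}$ | $\mathbf{K^{7/3}}$ |

The first row covers every single-modality super-resolution frontend, however it is trained. The second covers nearest-neighbor, bilinear or bicubic enlargement followed by least squares on the true primitives.

### 4.2 Two observed modalities

Part 4 of Theorem A.1 removes the assumption that the geometry is given. The scene consists of a bounded number of materials with interfaces of bounded total measure. A fine sensor with $N_1$ pixels distinguishes the materials. In the plane, the minimax risk for the coarse modality is then of order $N_1^{-1/2}+N^{-3/5}$. It reaches the accuracy of the fine sensor exactly when $N\gtrsim N_1^{5/6}$.

### 4.3 Discussion

**Origin of the exponent.** Consider an oscillating stripe of width $w\ll h$ in the plane. An oblique pixel responds essentially only when one of its corners lies in the stripe, and the response has size $(w/h)^2$. About $w/h^2$ corners do so, which gives signal energy $w^5/h^6$. For $K$ stripes with $w\asymp1/K$, this exceeds the noise when $N^3\gtrsim K^5$. The upper bound shows that no arrangement of primitives is harder.

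**Scope.** The rates are worst-case over geometry, and particular scenes can be much easier. We analyze exact cubical pixel averages, squared loss and a geometry chosen independently of the coarse pose. We do not analyze the joint Adam optimization of GPF. The upper bounds and the $K^d$ barrier without geometry remain valid for exponentially small noise. We prove sharpness of Eq. (6) only for fixed $\sigma$, and the optimal dependence on $\sigma$ as $\sigma\to0$ remains open.

## 5 Conclusion

Shared geometry reduces the number of coarse pixels needed for a $K$-primitive image from $K^2$ to $K^{5/3}$, and at a fixed noise level no method does better. Fitting through the native observation operator attains this threshold, whereas fitting interpolated targets does not. The gain is also lost on an axis-parallel grid, so keeping a rotated sensor in its native coordinates has a provable benefit.

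## References

- B. Adcock and A. C. Hansen. A generalized sampling theorem for stable reconstructions in arbitrary bases. *J. Fourier Anal. Appl.*, 2012.
- S. Baker and T. Kanade. Limits on super-resolution and how to break them. *IEEE TPAMI*, 2002.
- P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk. Data assimilation in reduced modeling. *SIAM/ASA J. Uncertain. Quantif.*, 2017.
- B. Cai, X. Jiang and B. Cao. Gaussian Primitive Fusion for any-resolution multimodal images. arXiv:2611.24164, 2026.
- A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.
- A. Cohen, M. Dolbeault, O. Mula and A. Somacal. Nonlinear approximation spaces for inverse problems. arXiv:2209.09314, 2022.
- F. Crow. Summed-area tables for texture mapping. *SIGGRAPH*, 1984.
- M. Daniels and P. Rigollet. Splat regression models. arXiv:2511.14042, 2025.
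- W. Erb, T. Hangelbroek and A. Ron. Anisotropic Gaussian approximation in $L_2(\mathbb R^2)$. arXiv:1910.10319, 2019.
- L. Finotti and M. Santacesaria. Stochastic generalized sampling. arXiv:2605.23421, 2026.
- D. Fu, G. Litterio, P. Felzenszwalb and R. Zia. Multiscale super resolution without image priors. arXiv:2604.21810, 2026.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- W. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.*, 1971.
- A. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.
- D. G. Kendall. On the number of lattice points inside a random oval. *Quart. J. Math.*, 1948.
- A. Knyazev, A. Gadde, H. Mansour and D. Tian. Guided signal reconstruction theory. arXiv:1702.00852, 2017.
- D. Krieg and E. Novak. A universal algorithm for multivariate integration. *Found. Comput. Math.*, 2017.
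- J. Luo, M. Liu, Y. Li, Z. Fan and J. Liu. Adaptive context matters: towards provable multi-modality guidance for super-resolution. arXiv:2605.10470, 2026.
- J. Song, S. Shrestha and X. Fu. Unregistered spectral image fusion: unmixing, adversarial learning, and recoverability. arXiv:2603.21510, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Ullrich. A Monte Carlo method for integration of multivariate smooth functions. *SIAM J. Numer. Anal.*, 2017. arXiv:1604.06008.

## A Recovery from Native Pixels

Throughout, $\nu=1/(2d+1)$, $e(t)=e^{2\pi\mathrm it}$ and $\widehat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$. Unmarked norms are $L^2$ norms. Functions on $\Omega$ are extended by zero, and $\operatorname{TV}$ is the total variation of the extension. The constants $c,C>0$ may depend on $d$, $\epsilon$ and $\sigma$. In the upper bounds of parts 1 and 2 they depend only on $d$.

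### A.1 Statement

**Theorem A.1 (Sampling with and without shared geometry).** *Fix $d\ge2$, $\epsilon>0$ and $0<\sigma\le1$. The following hold for all sufficiently large $N$, uniformly in $K$.*

1. **Arbitrary shared spaces.** *Let $V\subset L^2(\Omega)$ have dimension at most $K$ and let $|u|\le1$, both fixed before the pose is drawn. For every power of two $1\le R\le h^{-1/2}$,*
$$
\mathbb E\|\widehat u^R-u\|^2_{L^2(\Omega_0)}\le\inf_{v\in V}\|u-v\|^2_{L^2(\Omega_0)}+C\Big(\frac{h\operatorname{TV}(u)}R+\frac{KR^{2d}}N\Big). \tag{A.1}
$$

2. **Sharp Gaussian rate.** *For $K\ge d+1$,*
$$
\sup_{\mathcal G}\ \inf_{\widehat u}\ \sup_{u\in\mathcal F(\mathcal G)}\mathbb E\|\widehat u-u\|^2_{L^2(\Omega_0)}\asymp\min(1,KN^{-3\nu}). \tag{A.2}
$$
*For a choice $\lambda\asymp N^{-2(d-1)\nu}$, the native fit has risk at most $C(K+N^{1/4})N^{-3\nu}$ for every $\mathcal G$ and every $u\in\mathcal F(\mathcal G)$.*

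3. **Barriers.** *The worst risk over $\mathcal G$ and $u\in\mathcal F(\mathcal G)$ is at least:*
   - *(a) $c$, if the estimator does not depend on $\mathcal G$ and $K\ge21d/h$. This holds uniformly for $\sigma\ge e^{-1/h}$.*
   - *(b) $c_\Lambda\min(1,Kh)$, if $K\ge d+1$ and, for each geometry and pose, $y\mapsto\widehat u$ is $\Lambda$-Lipschitz from $L^2(\Omega')$ to $L^2(\Omega_0)$.*
   - *(c) $c\min(1,Kh)$ for every estimator, if the rotation is fixed to $O=I$ and $K\ge7+\sqrt{\log N}$.*

4. **Two observed modalities.** *Fix $K_0\ge2$ and a sufficiently large constant $L_0$. Let $u_1:\Omega\to\{0,\dots,K_0\}$ satisfy $\operatorname{TV}(u_1)\le L_0$, and let $u=a\circ u_1$ with $a:\{0,\dots,K_0\}\to[-1,1]$. Both $u_1$ and $a$ are unknown. In addition to Eq. (3), we observe the means of $u_1$ on the standard grid of $N_1\ge N$ cubes, with deterministic errors of size at most $1/4$. The minimax risk for $u$ is $\asymp N_1^{-1/d}+N^{-3\nu}$, with constants depending also on $K_0$ and $L_0$.*

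We first bound the variation of Gaussian fields and construct $T$. We then prove the upper bounds, followed by the lower bounds.

### A.2 Variation of normalized Gaussian fields

**Lemma A.2.** *If $u\in\mathcal F(\mathcal G)$ and $Q\subset\Omega$ is an axis-parallel cube, then $|u|\le1$ and $\operatorname{TV}(u\mathbf 1_Q)\le6dK$.*

*Proof.* The first claim follows from $\sum_k\phi_k\le1$. For the second, we use the following result of Kalai, Moitra and Valiant (2010): a nonzero linear combination of $m$ univariate Gaussians with distinct variances has at most $2(m-1)$ zeros.

On any line, $u-t$ has the sign of $\sum_k(c_k-t)g_k-t\epsilon$. Replace the constant by a very wide Gaussian and perturb the variances to make them distinct. This preserves any given finite set of strict signs, so $u-t$ changes sign at most $2K$ times. Integrating over $t\in[-1,1]$ bounds the variation of $u$ on the line by $4K$. Truncation to $Q$ adds at most $2$. Integrate over the lines in each coordinate direction. ∎

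For $|f|\le1$ we have $\|f(\cdot+z)-f\|^2\le2|z|\operatorname{TV}(f)$. Averaging over $|z|\le1/\rho$ and applying Plancherel gives $\int_{|\xi|>\rho}|\widehat f|^2\le C\operatorname{TV}(f)/\rho$. With $\mu(\xi)=\min(1,|\xi|/R)^{9/8}$, it follows that

$$
\int\mu|\widehat f|^2=\int_0^1\tfrac98t^{1/8}\int_{|\xi|>tR}|\widehat f|^2\,d\xi\,dt\le\frac{C\operatorname{TV}(f)}R. \tag{A.3}
$$

### A.3 The readout operator

In this subsection and the next two, lengths are measured in units of $h$, so $B=sO$. Squared $L^2$ norms are thereby multiplied by $N$, and variations by $h^{1-d}$.

**Lemma A.3.** *For every power of two $R\ge1$ there are a pose-dependent linear operator $T$ on $L^2(\mathbb R^d)$ with $T=TA$, and a Fourier multiplier $M$ depending only on $B$, with the following properties. In (ii) and (iii), $f,v\in L^2$ are real and do not depend on the pose.*

- *(i) $\mathbb E|1-M(\xi)|^2\le C\mu(\xi)$.*
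- *(ii) $\mathbb E\langle(T-M)f,v\rangle^2\le CR^{2d}\min(\|f\|_\infty\|v\|,\ \|f\|\|v\|_\infty)^2$.*
- *(iii) $\mathbb E\|T^*v-Av\|^2\le CR^{2d}\int\mu|\widehat v|^2$.*
- *(iv) For every pose and every $q$, $|\langle Tf,v\rangle|\le C_qD^{-q}\|f\|\|v\|$ whenever the supports of $f$ and $v$ are at distance at least $D\ge CR^{9/8}$.*

Property (ii) is the sense in which aliasing acts as white noise.

**Construction.** Pixel means determine the integral over every box made of pixels, as in a summed-area table (Crow, 1984). We differentiate averages of such integrals. For an integer $L\ge1$ put

$$
\theta_L=\frac1L\sum_{j=1}^L\mathbf 1_{[0,j)},\qquad \alpha_L(t)=\frac1L\sum_{j=1}^Le(jt).
$$

Write $\widetilde\kappa(\zeta)=\int\kappa(z)e(\zeta\cdot z)\,dz$. Then

$$
-2\pi\mathrm it\,\widetilde\theta_L(t)=1-\alpha_L(t),\qquad|\alpha_L|\le1,\qquad\int_0^1|\alpha_L|^2=1/L. \tag{A.4}
$$

Set $\ell_1=1$ and $\kappa_1=\mathbf 1_{[0,1)^d}$. For $r=2,4,\dots,R$, set $\ell_r=\lceil(R/r)^{9/16}\rceil$ and form the Boolean sum (cf. Gordon, 1971)

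$$
\kappa_r(z)=\sum_{i=1}^d\theta_{\ell_r^2}(z_i)\prod_{j\ne i}\theta_{\ell_r}(z_j)-(d-1)\prod_{j=1}^d\theta_{\ell_r}(z_j).
$$

Each $\kappa_r$ is bounded by $C$, constant on the integer unit cubes and supported in $|z|\le C\ell_r^2$. It satisfies $\|\kappa_r\|^2\le C\ell_r^{d+1}$.

Choose a smooth radial $\beta$ equal to $1$ for $|\xi|\le1/8$ and to $0$ for $|\xi|\ge1/4$. For $r\ge2$ let $\beta_r(\xi)=\beta(\xi/r)-\beta(2\xi/r)$, which is supported in $r/16\le|\xi|\le r/4$. With $\zeta=B^\top\xi$, define real kernels by

$$
\widehat\chi_1(\xi)=\frac{\beta(\xi)}{\widetilde\kappa_1(\zeta)},\qquad\widehat\chi_r(\xi)=\beta_r(\xi)\prod_{j=1}^d(-2\pi\mathrm i\zeta_j)\quad(r\ge2).
$$

On the support of $\beta$ we have $|\zeta|\le1/2$, so the denominator is bounded away from zero. Uniformly in the pose, and for every $q$,

$$
|\chi_r(z)|\le C_q\,r^{2d}(1+r|z|)^{-q}. \tag{A.5}
$$

Finally, with sums over $r=1,2,4,\dots,R$, let

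$$
S_rf(x)=\int\kappa_r(z)f(x+Bz)\,dz,\qquad Tf=\sum_rs^d\sum_nS_rf(x_n)\,\chi_r(\cdot-x_n),\qquad Mf=\sum_r\chi_r*S_rf.
$$

Denote the $r$-th summands by $T_r$ and $M_r$. Each $S_rf(x_n)$ is a finite combination of pixel means, so $T=TA$.

**Two averaging facts.** For $|\xi|\ge1/8$, the vector $\zeta=B^\top\xi$ has density at most $C|\xi|^{-d}$ and lies in a ball meeting at most $C|\xi|^d$ unit cubes. Hence

$$
\zeta\bmod\mathbb Z^d\ \text{ has density at most }C\text{ on the torus}. \tag{A.6}
$$

For $m\in\mathbb Z^d\setminus\{0\}$, the vector $B^{-\top}m$ has density at most $C|m|^{-d}$ on the shell $|m|/2\le|\xi|\le|m|$. A given $\xi$ lies in at most $C|\xi|^d$ of these shells, and each contributes at most $C|\xi|^{-d}$. Thus every fixed $F\in L^1\cap L^2$ satisfies

$$
\mathbb E\sum_{m\ne0}|\widehat F(B^{-\top}m)|^2\le C\|F\|^2. \tag{A.7}
$$

*Proof of (i).* The multiplier of $M_r$ is $\widehat\chi_r(\xi)\widetilde\kappa_r(\zeta)$, so $M_1=\beta$. For $r\ge2$ put $a_j=\alpha_{\ell_r}(\zeta_j)$ and $b_j=\alpha_{\ell_r^2}(\zeta_j)$. By Eq. (A.4), $M_r=\beta_r(1-\rho_r)$, where

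$$
1-\rho_r=\sum_i(1-b_i)\prod_{j\ne i}(1-a_j)-(d-1)\prod_j(1-a_j).
$$

On the right, the constant term is $1$ and the terms consisting of a single $a_j$ cancel. Every monomial of $\rho_r$ therefore contains a factor $b_i$ or a factor $a_ia_j$ with $i\ne j$. Equations (A.4) and (A.6) give $\mathbb E|\rho_r|^2\le C\ell_r^{-2}\le C(r/R)^{9/8}$ on the support of $\beta_r$. Now

$$
1-M(\xi)=1-\beta(\xi/R)+\sum_{r\ge2}\beta_r(\xi)\rho_r.
$$

The term $1-\beta(\xi/R)$ vanishes for $|\xi|\le R/8$. At most three summands are nonzero, and they have $r\asymp|\xi|$. This proves (i).

*Proof of (ii).* Put $w_r(x)=\int\chi_r(z')v(x+z')\,dz'$ and $F=(S_rf)\,w_r\in L^1$. Then

$$
\langle T_rf,v\rangle=s^d\sum_nF(B(n+\tau)),\qquad\langle M_rf,v\rangle=\int F.
$$

The first expression is periodic in $\tau$, with Fourier coefficients $\widehat F(B^{-\top}m)$. By Parseval,

$$
\mathbb E_\tau\langle(T_r-M_r)f,v\rangle^2=\sum_{m\ne0}|\widehat F(B^{-\top}m)|^2.
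$$

Equation (A.7) does not yet apply, because $F$ depends on $B$. To remove this dependence, write

$$
F=\iint s^{-d}\kappa_r(B^{-1}z)\,\chi_r(z')\,F_{z,z'}\,dz\,dz',\qquad F_{z,z'}=f(\cdot+z)\,v(\cdot+z').
$$

Let $\chi_r^*$ be the majorant in Eq. (A.5) with $q=d+1$, so that $\|\chi_r^*\|_1\le Cr^d$. Cauchy–Schwarz gives, for every $\xi$,

$$
|\widehat F(\xi)|^2\le C\ell_r^{d+1}r^d\int_{|z|\le C\ell_r^2}\int\chi_r^*(z')\,|\widehat F_{z,z'}(\xi)|^2\,dz'\,dz.
$$

As a function of $\xi$, the right side is independent of the pose. Applying Eq. (A.7) under the integrals yields

$$
\mathbb E\langle(T_r-M_r)f,v\rangle^2\le Cr^{2d}\ell_r^{3d+1}\sup_{z,z'}\|F_{z,z'}\|^2.
$$

The supremum is at most the squared minimum in (ii). Since $3d+1\le7d/2$,

$$
\sum_rr^d\ell_r^{(3d+1)/2}\le C\sum_rr^d(R/r)^{63d/64}\le CR^d.
$$

Minkowski's inequality proves (ii).

*Proof of (iii).* On $P_n$, the function $T_r^*v$ equals $\sum_{j\in\mathbb Z^d}\kappa_r(j)w_r(x_n-Bj)$, and $Av$ equals $S_1v(x_n)$. So $T^*v-Av$ equals $W(x_n)$ on $P_n$, where

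$$
\widehat W(\xi)=\Big[\frac{\beta(\xi)}{\overline{\widetilde\kappa_1(\zeta)}}-\widetilde\kappa_1(\zeta)+\sum_{r\ge2}\overline{\widehat\chi_r(\xi)}\sum_j\kappa_r(j)e(-j\cdot\zeta)\Big]\widehat v(\xi).
$$

Averaging over $\tau$ gives $\mathbb E_\tau\|T^*v-Av\|^2=\|W\|^2$.

The first two terms in the bracket together have modulus at most $C\min(1,|\xi|)$, whose square is at most $CR^{2d}\mu(\xi)$. By Eq. (A.6) and Parseval on the torus, the $r$-th term has mean square at most

$$
Cr^{2d}\|\kappa_r\|^2\le Cr^{2d}(R/r)^{9(d+1)/16}\le CR^{2d}(r/R)^{9/8}.
$$

The last step uses $9(d+3)/16\le2d$. Only the bands with $r\asymp|\xi|$ contribute, and (iii) follows.

*Proof of (iv).* The integral kernel of $T$ is $\sum_r\sum_n\chi_r(x-x_n)\kappa_r(B^{-1}(x'-x_n))$. Only corners within $CR^{9/8}$ of $x'$ contribute. When $|x-x'|$ is at least twice that radius, Eq. (A.5) bounds the kernel by $C_qR^{4d}|x-x'|^{-q}$. Young's inequality proves (iv), since $q$ is arbitrary and $D\ge R$. ∎

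### A.4 Arbitrary shared spaces

Let $Z$ be the pixelwise constant noise, so that $y=A(u\mathbf 1_{\Omega'})+Z$. Since $T=TA$,

$$
Ty-u=(M-I)u+(T-M)u+TZ-T(u\mathbf 1_{\Omega\setminus\Omega'}).
$$

Choose an orthonormal basis $(v_j)$ of $V|_{\Omega_0}$ and extend it by zero. It does not depend on the pose. We bound the expected squared norm of the projection of each term.

- The first contributes at most $Ch^{1-d}\operatorname{TV}(u)/R$, by (i) and Eq. (A.3). Here $\operatorname{TV}(u)$ is measured in the original units.
- The second contributes $\sum_j\mathbb E\langle(T-M)u,v_j\rangle^2\le CKR^{2d}$, by (ii).
- The third contributes at most $2^d\sigma^2\sum_j\mathbb E\|T^*v_j\|^2\le CKR^{2d}$, by (iii).
- The fourth contributes at most $C$, by (iv). Indeed, $\|u\|^2\le N$, and the distance from $\Omega_0$ to $\Omega\setminus\Omega'$ is at least $1/(5h)$, while $R^{9/8}\le h^{-9/16}$.

On $\Omega_0$, the error $\widehat u^R-u$ is the orthogonal sum of $\Pi_Vu-u$ and $\Pi_V(Ty-u)$. Dividing by $N$ to restore the original units proves part 1.

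For Gaussian fields, choose the power of two with

$$
R\le h^{-(d-1)\nu}<2R,\qquad\text{so that}\qquad h/R\asymp R^{2d}/N\asymp N^{-3\nu}. \tag{A.8}
$$

This is admissible because $(d-1)\nu<1/2$. Lemma A.2 then gives risk at most $CKN^{-3\nu}$. The zero estimator has risk at most $1$, so the upper bound in Eq. (A.2) follows.

### A.5 The native fit

Take $R$ as in Eq. (A.8) and $\lambda=R^{-2d}$. Equip $L^2(\Omega')$ with the Hilbert norm

$$
\|v\|_\lambda^2=\|Av\|^2+\lambda\|v-Av\|^2\ge\lambda\|v\|^2.
$$

Let $\Pi_\lambda$ be the orthogonal projection onto $V|_{\Omega'}$ in this norm. Since $Ay=y$, Eq. (4) says that $\widehat u_\lambda=\Pi_\lambda y$. As $u\in V$,

$$
\widehat u_\lambda-u=\Pi_\lambda Z-b,\qquad b=\Pi_\lambda(u-Au).
$$

Conditionally on the pose, expansion in a $\|\cdot\|_\lambda$-orthonormal basis gives $\mathbb E\|\Pi_\lambda Z\|_\lambda^2\le2^d\sigma^2K$. Hence $\mathbb E\|\Pi_\lambda Z\|^2\le CKR^{2d}$.

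The bias satisfies $\|b\|_\lambda^2=\lambda\langle u-Au,b\rangle$. Consequently,

$$
\langle u-Au,b\rangle\le\delta_1\|b\|+\delta_2\|Ab\|\quad\Longrightarrow\quad\|b\|\le\delta_1+\sqrt\lambda\,\delta_2. \tag{A.9}
$$

To find $\delta_1$ and $\delta_2$, put $D=R^{5/4}$. Let $\Omega_1$ and $\Omega_2$ consist of the points of $\Omega$ at distance at least $2\sqrt d$ and $2\sqrt d+D$ from its boundary. These cubes are deterministic, and $\Omega_1\subset\Omega'$. Extend $b$ by zero and set $b^\circ=b\mathbf 1_{\Omega_1}$ and $u^\circ=u\mathbf 1_{\Omega_2}$. Because $\langle u^\circ,b\rangle=\langle u^\circ,b^\circ\rangle$,

$$
\begin{aligned}
\langle u-Au,b\rangle={}&\langle(I-A)(u-u^\circ),b\rangle+\langle u^\circ,(I-M)b^\circ\rangle-\langle u^\circ,(T-M)b^\circ\rangle\\
&-\langle u^\circ,T(b-b^\circ)\rangle+\langle T^*u^\circ-Au^\circ,b\rangle.
\end{aligned}
$$

The function $T^*u^\circ-Au^\circ$ is pixelwise constant, so $b$ may be replaced by $Ab$ in the last term. The fourth term is at most $C\|b\|$ in modulus by (iv), since $D/R^{9/8}\to\infty$ and $D$ grows as a positive power of $N$.

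The function $b^\circ$ lies in the deterministic space $V\mathbf 1_{\Omega_1}$. With $(v_j)$ an orthonormal basis of that space, Eq. (A.9) applies with

$$
\delta_1=\|u-u^\circ\|+\|(I-M)^*u^\circ\|+\Big(\sum_j\langle(T-M)v_j,u^\circ\rangle^2\Big)^{1/2}+C,\qquad\delta_2=\|T^*u^\circ-Au^\circ\|.
$$

Lemma A.2, Eq. (A.3) and properties (i)–(iii) give

$$
\mathbb E\delta_1^2+\lambda\,\mathbb E\delta_2^2\le C\big(Dh^{1-d}+Kh^{1-d}/R+KR^{2d}\big).
$$

Here (ii) is used with $\|v_j\|\,\|u^\circ\|_\infty\le1$. After division by $N$, the risk is at most $C(K+R^{9/4})N^{-3\nu}$. Finally, $R^{9/4}\le N^{9(d-1)/(4d(2d+1))}\le N^{1/4}$. This proves the claim about the native fit.

### A.6 Lower bounds with known geometry

Let $G(t)=e^{-t^2/2}$. We use ridge functions $G(\xi\cdot x+t)$ as primitives. Multiplying by $e^{-\delta|x^\perp|^2}$, where $x^\perp$ is the component of $x$ orthogonal to $\xi$, gives a primitive of the form (1). As $\delta\to0$ the fields converge uniformly on $\Omega$, and so do their norms and pixel means. The lower bounds below therefore hold for positive-definite covariances, at the cost of a factor two.

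**Lemma A.4.** *Suppose that $\sum_{i\le J}t_i\psi_i$ is admissible for all $t\in[-1,1]^J$, and that $\|\sum_it_i\psi_i\|^2_{L^2(\Omega_0)}\ge a|t|^2$ for all $t\in\mathbb R^J$. Let $\mathcal I$ be the Gram matrix of the vectors of observed pixel means of the $\psi_i$. Suppose that on an event $\mathcal E$ of poses with probability at least $c$, we have $\mathcal I=\mathcal I_1+\mathcal I_2$ with both terms positive semidefinite, $\operatorname{rank}\mathcal I_1\le J/2$ and $\mathbb E[\operatorname{tr}\mathcal I_2\mid\mathcal E]\le CJ$. Then the minimax risk is at least $c'aJ$.*

*Proof.* Project the estimator onto the span of the $\psi_i$, and give $t$ the prior density $\prod_i\cos^2(\pi t_i/2)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes error matrix from below by the inverse of the sum of the prior and data information matrices. Given the pose, that sum is $X=\pi^2I+\sigma^{-2}\mathcal I$. The conditional Bayes risk is thus at least $a\operatorname{tr}X^{-1}$.

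Apply $v^\top X^{-1}v\ge1/(v^\top Xv)$ to an orthonormal basis of $\ker\mathcal I_1$, and then Cauchy–Schwarz. This gives

$$
\operatorname{tr}X^{-1}\ge\frac{(J/2)^2}{\pi^2J+\sigma^{-2}\operatorname{tr}\mathcal I_2}.
$$

Jensen's inequality on $\mathcal E$ completes the proof. ∎

**Stripes.** For $w\le\min(h,1/(8K))$, put $t(x)=(x^{(1)}-\frac12)/w$, where $x^{(1)}$ is the first coordinate. Take $g_k=G(t(x)-k)$ for $1\le k\le K$. Then $\phi_k(x)=\varphi_k(t(x))$, where

$$
cG(t-k)\le\varphi_k(t)\le G(t-k)/\epsilon.
$$

The integer shifts of $G$ form a Riesz sequence, because $\sum_m|\widehat G(\omega+m)|^2$ is bounded above and below. The common denominator of the $\varphi_k$ is bounded, so $\|\sum_kc_k\varphi_k\|_{L^2(\mathbb R)}^2\ge c\sum_kc_k^2$. The region $|t|>1/(4w)$ contributes at most $CKe^{-1/(64w^2)}\sum_kc_k^2$, which is negligible for large $N$. Therefore

$$
\Big\|\sum_kc_k\phi_k\Big\|^2_{L^2(\Omega_0)}\ge cw\sum_kc_k^2. \tag{A.10}
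$$

**Proof of the lower bound in part 2.** Form $J=\lfloor K/(d+1)\rfloor$ disjoint groups of $d+1$ consecutive stripes. In group $i$, choose a combination $\eta_i$ of the $\varphi_k$ whose moments of orders $0,\dots,d-1$ vanish and whose largest coefficient has modulus $1$. Its $d$-fold antiderivative $H_i$ then decays at both ends, with $|H_i(t)|\le Ce^{-|t-(d+1)i|}$.

Set $\psi_i(x)=\eta_i(t(x))$. By Eq. (A.10), the norm hypothesis of Lemma A.4 holds with $a=cw$. Integrating along the $d$ edge directions of a pixel gives

$$
\frac1{|P_n|}\int_{P_n}\psi_i=\frac{w^d}{\prod_jB_{1j}}\sum_{\omega\in\{0,1\}^d}(-1)^{d-\sum_j\omega_j}H_i\big(t(x_{n+\omega})\big). \tag{A.11}
$$

Let $\mathcal E$ be the event $\min_j|O_{1j}|\ge1/(2\sqrt d)$, whose probability is positive and depends only on $d$. Square Eq. (A.11), sum over the observed pixels and average over $\tau$. On $\mathcal E$,

$$
\mathbb E_\tau\mathcal I_{ii}\le C(w/h)^{2d}h^{-d}\int_\Omega H_i(t(x))^2\,dx\le Cw^{2d+1}h^{-3d}. \tag{A.12}
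$$

Choose $w=\min(N^{-3\nu},1/(8K))$, which is at most $h$. The right side is then at most $C$. Lemma A.4 with $\mathcal I_1=0$ gives risk at least $cKw$, which proves Eq. (A.2).

**Proof of part 3(b).** Take $w=\min(\rho h,1/(8K))$ with $\rho\le1$, and let $u=\sum_i\psi_i$. Then $\|u\|^2_{L^2(\Omega_0)}\ge cJw$. Since $\|\sum_iH_i\|^2\le CJ$, the calculation in Eq. (A.12) gives

$$
\mathbb E\big[\|Au\|^2_{L^2(\Omega')}\mid\mathcal E\big]\le C\rho^{2d}Jw.
$$

Run the estimator on $u$ and on $-u$ with the same pose and noise, obtaining $\widehat u_+$ and $\widehat u_-$. With errors measured on $\Omega_0$,

$$
2\|u\|_{L^2(\Omega_0)}\le\|\widehat u_+-u\|+\|\widehat u_-+u\|+2\Lambda\|Au\|_{L^2(\Omega')}.
$$

For $\rho$ small in terms of $\Lambda$, one of the two risks is at least $cJw\ge c_\Lambda\min(1,Kh)$.

**Proof of part 3(c).** Take $w=\min(h/16,1/(8K))$, $J=K$ and $\psi_k=\phi_k$. When $O=I$, all pixels with the same first index measure the same functional of the attributes. At most $3Kw/h+2\le K/2$ such slabs meet the region $-K\le t(x)\le2K$. Let $\mathcal I_1$ be their contribution, which has rank at most $K/2$.

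On every other pixel $\phi_k\le e^{-K^2/2}/\epsilon$, so $\operatorname{tr}\mathcal I_2\le KNe^{-K^2}/\epsilon^2\le CK$. Lemma A.4 gives risk at least $cKw$.

### A.7 Aliasing without shared geometry

We now prove part 3(a). Define

$$
\Phi(t)=\frac{\sum_{k\in\mathbb Z}(-1)^kG(2t-k)}{\epsilon+\sum_{k\in\mathbb Z}G(2t-k)}.
$$

This function is not identically zero, because $\widehat G(1/2)\ne0$. It satisfies $\Phi(t+\frac12)=-\Phi(t)$, so it is $1$-periodic with mean zero. Hence $\Phi=\Psi^{(d)}$ for a $1$-periodic $\Psi$.

Independently of the pose, draw $(a,\xi,t)$ uniformly from $[0,1]\times\{|\xi|\le4\sqrt d/h\}\times[0,1)$, and set

$$
u(x)=a\,\Phi(\xi\cdot x+t).
$$

On $\Omega$ we have $|2(\xi\cdot x+t)|\le8d/h+2$. Keeping the $K\ge21d/h$ central terms of both sums gives an admissible field within $Ce^{-1/(2h^2)}$ of $u$. For $\sigma\ge e^{-1/h}$, this changes the law of the data by $o(1)$ in total variation. Estimators may be clipped to $[-1,1]$, so it suffices to bound the Bayes risk for the untruncated fields.

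Fix the pose, and put $\zeta=B^\top\xi$ and $t'=t+\xi\cdot x_0\bmod1$. Then $(a,\zeta,t')$ is uniform on $[0,1]\times\{|\zeta|\le4s\sqrt d\}\times[0,1)$, with density at least $c$. As in Eq. (A.11),

$$
\frac1{|P_n|}\int_{P_n}u=\frac a{\prod_j\zeta_j}\sum_{\omega\in\{0,1\}^d}(-1)^{d-\sum_j\omega_j}\Psi\big(\zeta\cdot(n+\omega)+t'\big).
$$

Every pixel mean is therefore unchanged by the map

$$
(a,\zeta,t')\longmapsto\Big(a\,\frac{\zeta_1+2}{\zeta_1},\ \zeta+(2,0,\dots,0),\ t'\Big). \tag{A.13}
$$

On $U=[\frac16,\frac13]\times[1,2]^d\times[0,1)$, this map is injective and has Jacobian in $[2,3]$. Its image lies in the support of the prior and is disjoint from $U$.

Let $u'$ be the field paired with $u$ by Eq. (A.13). Both frequencies are at least $1/(2h)$, and

$$
\|\Phi(\xi\cdot x+t)\|^2_{L^2(\Omega_0)}\longrightarrow|\Omega_0|\int_0^1\Phi^2
$$

uniformly in $t$ as $|\xi|\to\infty$. The amplitude of $u'$ is at least twice that of $u$. Thus $\|u'-u\|\ge\|u'\|-\|u\|\ge c$ on $\Omega_0$ for large $N$.

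The two fields give identical data laws, so the sum of their risks at this pose is at least $\frac12\|u'-u\|^2$. Integrating over $U$ and then over the pose proves part 3(a).

For the matching upper bounds in Table 1, average $y$ over blocks of $m^d$ pixels. This estimator is $1$-Lipschitz and ignores the geometry. By the Poincaré inequality on each block and Lemma A.2, its risk at every pose is at most $C(Kmh+m^{-d})$ when $mh$ is small. Any fixed accuracy is therefore reached with $N=O(K^d)$ pixels.

### A.8 Two observed modalities

Put $h_1=N_1^{-1/d}\le h$, and let $A_1$ denote averaging on the fine grid. Round each fine observation to the nearest label, obtaining $\widetilde u_1$. Wherever $\widetilde u_1\ne u_1$ we have $|u_1-A_1u_1|\ge1/4$. By the Poincaré inequality,

$$
|\{\widetilde u_1\ne u_1\}|\le4\|u_1-A_1u_1\|_1\le Ch_1.
$$

Let $V$ be spanned by the indicators of the level sets of $\widetilde u_1$. It has dimension at most $K_0+1$ and is independent of the coarse pose. It contains $a\circ\widetilde u_1$, whose squared distance from $u$ is at most $Ch_1$. Also $\operatorname{TV}(u)\le2L_0+2d$. Part 1 with Eq. (A.8) gives risk at most $C(h_1+N^{-3\nu})$.

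For the lower bound $cN^{-3\nu}$, let $\eta$ be obtained from $\mathbf 1_{[0,1)}$ by applying the differences $f\mapsto f-f(\cdot-2^j)$ for $j=0,\dots,d-1$. It takes the values $\pm1$ on $[0,2^d)$ and has $d$ vanishing moments. Take $w=N^{-3\nu}$ and $\psi(x)=\eta(t(x))$. Let $u_1$ label the sets $\{\psi=0\}$, $\{\psi=1\}$ and $\{\psi=-1\}$ by $0$, $1$ and $2$. Its variation is bounded in terms of $d$, and all multiples of $\psi$ by a number in $[-1,1]$ share this guide. Equation (A.12) and Lemma A.4 with $J=1$ give risk at least $cw$.

For the lower bound $ch_1$, choose $J\asymp h_1^{1-d}$ fine cells in one layer inside $\Omega_0$. In each cell, put label $1$ on either its left or its right half, and use label $0$ elsewhere. Set $u=u_1$. All $2^J$ scenes have variation at most $2d$ and identical fine means.

Switching one cell changes $u$ by $h_1^d$ in squared norm. It changes at most $C$ coarse means, each by at most $1$, so the two data laws have total variation distance at most $1-c$ at every pose. Assouad's lemma (Tsybakov, 2009, Chapter 2) then shows that any estimator has expected Hamming error at least $cJ$ for some scene. Its risk there is at least $cJh_1^d\asymp h_1$. This completes the proof of Theorem A.1. ∎
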